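# A LABEL THRESHOLD FOR SIMPLICITY BIAS IN DEEP AND NARROW NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep and narrow network with random weights tends to forget its input. It has been argued that such a network, conditioned to fit a sample, answers each new query with one of the training labels. We ask how many different labels the sample may contain before this stops being true. For fixed-width networks with normalized layers and a negative Lyapunov exponent, we prove that there is a finite threshold $k^*$, independent of the data, such that as the depth grows: (i) with at most $k^*$ distinct labels, the fitted network predicts only labels it has seen; (ii) with more, it predicts any prescribed new values with probability bounded away from zero; (iii) the exponential rate of the probability of fitting worsens strictly with each label up to $k^*$, and is the same for all samples beyond it; and (iv) for logistic units, width $w\ge14$ and large weights, $k^*=2^w-1$ exactly.

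## 1 INTRODUCTION

One way to separate the effect of an architecture from that of an optimizer is to draw random weights until they fit the data. This is the *naive algorithm* of Berchenko (2024), also known as guess-and-check (Chiang et al., 2023). Berchenko views a deep and narrow network as a random dynamical system that drives all inputs together. His Theorem 3 states that the naive algorithm then returns a probabilistic nearest-neighbor rule, whose output at a new point is one of the training labels. That theorem concerns orthonormal inputs, fewer than the width, and is conditional on two assumptions about the solution that is found.

Other work bounds the test error of the naive algorithm through the volume of weights that imitate a small teacher (Buzaglo et al., 2024; Madhow & Wang, 2026). Descriptions of the posterior at large depth are available for linear networks (Hanin & Zlokapa, 2023; Alexander et al., 2025) and for wide networks whose nonlinearity weakens with size (Hanin & Zlokapa, 2024; Hanin & Jiang, 2026). Synchronization of random maps is also well studied (Baxendale & Stroock, 1988; Gelfert & Salcedo, 2023). To our knowledge, none of this work determines when a nonlinear network of fixed width copies its labels.

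We show that **whether an infinitely deep network copies its labels depends only on how many distinct labels there are**. The number of examples, their positions and the values of the labels play no role. Below we prove that a threshold exists, with no assumption on the solution found, and then compute it in a concrete case.

## 2 RESULTS

**Deep and narrow networks.** Fix a width $w\ge4$. Let $\mathbb S$ be the unit sphere of $\mathbb R^w$, and $\mathbb S_+$ its part with all coordinates positive. The activation $\varphi:\mathbb R\to(0,\infty)$ is $C^2$, with $\varphi'>0$, $\varphi(-\infty)=0$, and $\varphi'/\varphi$, $\varphi''/\varphi$ bounded. The logistic and softplus functions qualify.

Each layer applies $\varphi$ coordinatewise and normalizes, $\Phi(z)=\varphi(z)/|\varphi(z)|$. The Jacobian $\Phi'$ and the second derivative $\Phi''$ are bounded, since their entries are polynomials in $\Phi$ and the derivatives of $\log\varphi$. The network is
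$$h_0=x\in\mathbb S,\qquad h_l=\Phi(W_lh_{l-1}+b_l),\qquad f(x)=v\cdot h_L+v_0 .$$
All parameters are independent centered Gaussians. Their variance is $\sigma^2>0$ in $W_l$, $\beta^2>0$ in $b_l$, and $1$ in $(v,v_0)$.

A sample consists of distinct inputs $x_1,\dots,x_s\in\mathbb S$ and real labels $y_1,\dots,y_s$. The labels take $k$ distinct values, more than $2\tau$ apart, where $\tau>0$ is the tolerance. We order the sample so that $y_1,\dots,y_k$ are distinct.

```
Naive Algorithm.
    1. Draw all parameters of a network of depth L.
    2. Output f if |f(x_i) - y_i| < τ for every i. Otherwise start again.
```

Let $F_L$ be the event that a draw is accepted, and let $\mathbb P_L$, $\mathbb E_L$ refer to the law of the output. Define the *novelty* of a prediction by
$$\operatorname{nov}(x)=\min\Big(1,\ \min_{i\le k}|f(x)-f(x_i)|\Big).$$

One layer stretches a tangent vector by a factor distributed as
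$$A=\sigma\,\big|\Phi'\big(\sqrt{\sigma^2+\beta^2}\,Z\big)Z'\big|,$$
where $Z,Z'$ are independent standard normal vectors. We assume that the network is *ordered*: its Lyapunov exponent $\lambda=\mathbb E\log A$ is negative. For logistic or softplus units this holds whenever $\sigma\le1$, because $\varphi'<\varphi$ gives $\mathbb EA^2<\sigma^2$.

As $A$ is unbounded, the strictly convex function $t\mapsto\mathbb EA^t$ has a unique minimizer $\theta>0$. Put
$$\rho=\mathbb EA^\theta<1,\qquad p=\theta+1,\qquad \pi_n=\rho^n(n+1)^{-3/2}.$$
We often use $\sum_{j\le n}\pi_j\pi_{n-j}\le C\pi_n$. Positive constants $c,C$ may change from line to line and never depend on the depth.

**Theorem 1 (The label threshold)** *For an ordered network there are an integer $1\le k^*<\infty$ and numbers $1=\rho_1>\rho_2>\dots>\rho_{k^*}\ge\rho$, depending only on $(\varphi,w,\sigma,\beta)$, such that every sample with $k$ distinct labels satisfies the following as $L\to\infty$.*

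*(i) If $k\le k^*$, then $\sup_x\mathbb E_L\operatorname{nov}(x)\to0$. If also $\rho_k>\rho$, the convergence is exponentially fast and $\mathbb P(F_L)\asymp\rho_k^L$.*

*(ii) If $k>k^*$, then $\mathbb P(F_L)\asymp\rho^LL^{-3/2}$. For any distinct inputs $x'_1,\dots,x'_m$ outside the sample and any nonempty open intervals $I_1,\dots,I_m$,*
$$\liminf_L\ \mathbb P_L\big(f(x'_j)\in I_j\text{ for all }j\big)>0 .$$

*(iii) Unless $k=k^*$ and $\rho_k=\rho$, we have $\mathbb E_L\min(1,|f(x)-f(x')|)^p\le C|x-x'|^{\theta/2}$ for all $x,x'\in\mathbb S$.*

*Remark*: Parts (i) and (iii) give a local nearest-neighbor rule. A query receives a training label, and if it is close enough to $x_i$, that label is $y_i$ with probability close to one.

*Proof.* For a tuple $x$ of points of $\mathbb S$, let $X_n$ be its image after $n$ layers, and let $Pg(x)=\mathbb E_xg(X_1)$. Norms of functions are supremum norms.

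Let $D(x)$ be the least distance between two entries of $x$. For an $s$-tuple, let $\Delta(x)$ be the least distance between two entries with different labels. Both equal $2$ if there is no such pair. An $s$-tuple is *merged* if its entries coincide exactly when their labels do. The following three lemmas are proved in the appendix.

**Lemma 1** *There is $n_0=n_0(s)$ with the following property. If $x\in\mathbb S^s$, $z\in\mathbb S_+^s$, and $z_i=z_j$ whenever $x_i=x_j$, then $\mathbb P_x(X_n\in U)>0$ for every open $U\ni z$ and every $n\ge n_0$.*

This probability is lower semicontinuous in $x$, so for fixed $n$ it is bounded below on compact sets of such $x$. Choosing a merged $z$ that some readout fits exactly, we get
$$\inf\{\mathbb P_x(F_{n_0}):\Delta(x)\ge\eta\}>0\quad\text{for every }\eta>0. \tag{1}$$

**Lemma 2** *Let $d_n$ be the distance between the images of two inputs after $n$ layers. There is $\delta>0$ such that $T=\min\{n\ge0:d_n>\delta\}$ satisfies*
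$$\mathbb E[d_n^p;\,T\ge n]+\mathbb P(T=n)\le Cd_0^{\theta/2}\pi_n .$$

**Lemma 3** *Fix any labels, any tolerance and $\eta>0$. If $\Delta(x)\ge\eta$ and $L\ge2n_0$, then*
$$\mathbb P_x\big(F_L,\ \operatorname{diam}X_l<\eta\text{ for }n_0\le l\le L-n_0\big)\ge c\pi_L .$$

Let $V=V_k=D^p$ on $\mathbb S^k$. On $F_L$ the values $f(x_1),\dots,f(x_k)$ are separated by a fixed gap. The readout is $|v|$-Lipschitz and independent of the layers, so
$$\mathbb P(F_L)\le C\|P^LV_k\|,\qquad \mathbb E[\operatorname{nov}(x)^p;F_L]\le C\|P^LV_{k+1}\| . \tag{2}$$

Define
$$\rho_k=\limsup_n\|P^nV_k\|^{1/n},\qquad G_r=\sum_{n\ge0}r^{-n}P^nV_k .$$
Then $\rho_1=1$ and $\rho_{k+1}\le\rho_k$, while Lemma 3 and (2) give $\rho_k\ge\rho$. In analogy with Vere-Jones (1967), call $k$ *recurrent* if $G_\rho$ is unbounded. The number $1$ is recurrent, and if $k+1$ is recurrent then so is $k$. Let $k^*$ be the supremum of the recurrent numbers.

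*Step 1: $k^*$ is finite.* For $\varepsilon\le\delta$, put $K=\{D\ge\varepsilon\}\subset\mathbb S^k$ and $R=\min\{n\ge1:X_n\in K\}$. Let $e_n=\sup_{x\notin K}\mathbb E_x[V(X_n);R\ge n]$.

Given $x\notin K$, follow its closest pair until the time $T$ of Lemma 2. If $T\ge n$, then $V(X_n)\le d_n^p$. If $T=j<n$ and $R\ge n$, then $j\ge1$ and $X_j\notin K$. Hence
$$e_n\le C\varepsilon^{\theta/2}\Big(\pi_n+\sum_{1\le j<n}\pi_je_{n-j}\Big),$$
with $C$ independent of $k$. Fix $\varepsilon$, independently of $k$, so small that induction gives $e_n\le\pi_n$. Conditioning on the first layer gives
$$\mathbb E_x[V(X_n);R\ge n]\le C\pi_n\qquad\text{for all }x. \tag{3}$$
For large $k$ the set $K$ is empty, since $\mathbb S$ is compact. Then $\|P^nV\|\le C\pi_n$, so $k$ is not recurrent.

*Step 2: returns to $K$.* Put $M_ng(x)=\mathbb E_x[g(X_n);R=n]$ and $N_n(x)=\mathbb E_x[V(X_n);R>n]$. Both have norm at most $C\pi_n$, by (3). Splitting at the last visit to $K$ gives
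$$P^nV(x)=N_n(x)+\sum_{j=1}^n\mathbb E_x[N_{n-j}(X_j);X_j\in K]. \tag{4}$$

For $r\ge\rho$, the sums $M(r)=\sum r^{-n}M_n$ and $N(r)=\sum r^{-n}N_n$ are bounded and norm-continuous in $r$, and $G_r=\sum_{i\ge0}M(r)^iN(r)$. We claim that
$$G_r\text{ is bounded}\iff M(r)\text{ has spectral radius less than }1. \tag{5}$$
The implication from right to left is immediate. If $G_r$ is bounded, then so is $H=\sum_iM(r)^i1$, because $N(r)\ge\varepsilon^p$ on $K$. Then $M(r)H=H-1\le(1-1/\|H\|)H$, which proves (5).

Next we show that
$$\|P^nV_k\|\le C\pi_n\qquad\text{for }k>k^*. \tag{6}$$
We use a device of Brandenburg (1975). Let $M^{(i)}_n=\sum_{n_1+\dots+n_i=n}M_{n_1}\cdots M_{n_i}$ and $a_i=\sup_n\|M_n^{(i)}\|/\pi_n$. Since $a_{i+j}\le Ca_ia_j$, the limit $a=\lim a_i^{1/i}$ exists and is finite.

By positivity and (5), $\rho^{-n}\|M^{(i)}_n\|\le\|M(\rho)^i\|\le C\kappa^i$ for some $\kappa<1$. Thus
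$$\sum_n\rho^{-n}\|M_n^{(i)}\|\le\sum_n\min\big(C\kappa^i,\,a_i(n+1)^{-3/2}\big)\le C\kappa^{i/3}a_i^{2/3}.$$
In each term of $M_n^{(2i)}=\sum_jM^{(i)}_jM^{(i)}_{n-j}$, one index is at least $n/2$. Hence $a_{2i}\le C\kappa^{i/3}a_i^{5/3}$, which forces $a\le\kappa$. Therefore $\mathbb P_x(X_n\in K)\le\pi_n\sum_ia_i\le C\pi_n$, and (4) yields (6).

*Step 3: a continuity estimate.* Let $\chi\ge0$ be a function of tuples that is $1$-Lipschitz in each entry. Let $c_n\ge0$, and put $H_j=\sum_nc_{n+j}P^n\chi^p$. If $x,x'$ differ in one entry, by a distance $d$, then
$$|H_0(x)^{1/p}-H_0(x')^{1/p}|^p\le Cd^{\theta/2}\sum_{j\ge0}\pi_j\,(c_j+\|H_j\|). \tag{7}$$
To see this, let $T$ be the time in Lemma 2 for the two differing entries. The Markov property gives
$$H_0(x)=\mathbb E\Big[\sum_{n<T}c_n\chi(X_n)^p+1_{T<\infty}H_T(X_T)\Big],$$
and likewise for $x'$. By Minkowski's inequality, the left side of (7) is at most $\mathbb E[\sum_{n<T}c_nd_n^p+1_{T<\infty}\|H_T\|]$. Now apply Lemma 2.

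*Step 4: the rates decrease strictly.* Let $k\le k^*$. Then $G_{\rho_k}$ is unbounded. If $\rho_k=\rho$, this is the definition of recurrence. If $\rho_k>\rho$, boundedness would persist for some $r<\rho_k$ by (5), contradicting the definition of $\rho_k$.

So $\|G_r\|\to\infty$ as $r\downarrow\rho_k$. By (7) with $\chi=D$ and $c_n=r^{-n}$, the functions $G_r/\|G_r\|$ are equicontinuous. Let $\psi_k$ be a uniform limit along a subsequence. From $PG_r=r(G_r-V)$ and $G_r=N(r)+M(r)G_r$ we obtain
$$\|\psi_k\|=1,\qquad P\psi_k=\rho_k\psi_k,\qquad M(\rho_k)\psi_k=\psi_k. \tag{8}$$
The function $\psi_k$ vanishes where $D=0$. It is positive somewhere on $\mathbb S_+^k$ because $P\psi_k\ne0$. By Lemma 1, it is therefore positive wherever $D>0$.

Suppose $k+1\le k^*$ and $\rho_{k+1}=\rho_k=r$. Work on $\mathbb S^{k+1}$, viewing $\psi_k$ as a function of the first $k$ entries. Let $\gamma>0$ be the maximum of $\psi_{k+1}/\psi_k$ on $K$, attained at $x^*$. Since $r^{-n}\psi_k(X_n)$ is a nonnegative martingale,
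$$\psi_{k+1}=M(r)\psi_{k+1}\le\gamma M(r)\psi_k\le\gamma\psi_k .$$
So $g=\gamma\psi_k-\psi_{k+1}$ is continuous and nonnegative, with $Pg=rg$ and $g(x^*)=0$. Lemma 1 forces $g=0$ on $\mathbb S_+^{k+1}$. But $g>0$ when the first $k$ entries are distinct and the last repeats one of them. Hence $\rho_{k+1}<\rho_k$.

*Step 5: the probability of fitting when $\rho_k>\rho$.* By (8), $\mathbb P_x(X_j\in K)\le C\rho_k^j$. Then (4) gives
$$\|P^nV_k\|\le C\rho_k^n. \tag{9}$$

For a lower bound, fix a merged $z\in\mathbb S_+^s$, which we identify with its first $k$ entries. Choose $\eta>0$ with $2\eta<\min(\varepsilon,\Delta(z))$, and put $\chi=(\Delta-\eta)_+$. Note that $\chi^p\le V_k$.

Let $R_m$ be the time of the first visit to $K$ after time $m$. By (8),
$$\psi_k(z)=\mathbb E_z\big[\rho_k^{-R_m}\psi_k(X_{R_m});R_m<\infty\big].$$
Split according to the last visit $i\le m$, with $i=0$ if there is none. The contribution of $R_m>m+J$ is at most
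$$C\sum_{i\le m}\ \sum_{n>m+J-i}(\rho/\rho_k)^n\le C(\rho/\rho_k)^J .$$
For a large fixed $J$, we conclude that $\mathbb P_z(R_m\le m+J)\ge c\rho_k^m$. Moving from $K$ into $\{D>2\eta\}$ by Lemma 1 gives $P^n\chi^p(z)\ge c\rho_k^n$ for $n=m+J+n_0$.

Apply (7) with a single nonzero coefficient $c_n=1$, and use (9). The bound $P^n\chi^p\ge c\rho_k^n$ then extends to a neighborhood of $z$ that does not depend on $n$. The sample reaches this neighborhood in $n_0$ layers with positive probability. Together with (1), (2) and (9), this proves $\mathbb P(F_L)\asymp\rho_k^L$.

*Step 6: the borderline case $k=k^*$, $\rho_k=\rho$.* Here $k\ge2$. We show that $\mathbb P(F_L)/\pi_L\to\infty$.

Take $z,\eta,\chi$ as in Step 5, and let $H=\sum r^{-n}P^n\chi^p$. Then $\|H\|\le\|G_r\|$, and (4) gives $G_r(z)\le C+CH(z)$. Along the subsequence of Step 4, $G_r(z)/\|G_r\|\to\psi_k(z)>0$. By (7), eventually $H\ge c\|G_r\|$ on a fixed neighborhood of $z$. Letting $r\downarrow\rho$ and using Lemma 1, we find that, starting from the sample,
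$$\sum_n\rho^{-n}\,\mathbb P(\Delta(X_n)\ge\eta)=\infty .$$

For $n\le L-2n_0$, consider the event that $F_L$ holds, $\Delta(X_n)\ge\eta$, and $\operatorname{diam}X_l<\eta$ for $n+n_0\le l\le L-n_0$. By Lemma 3, its probability is at least $c\pi_L\rho^{-n}\mathbb P(\Delta(X_n)\ge\eta)$. Two such events are disjoint if their indices differ by $n_0$ or more. Summing over $n$ proves the claim.

*Step 7: conclusion.* For (i), divide the second inequality of (2) by $\mathbb P(F_L)$. If $k<k^*$, use Steps 4 and 5. If $k=k^*$, use (6) with Step 5 or Step 6.

For (ii), the order of $\mathbb P(F_L)$ follows from (2), (6) and Lemma 3. Now enlarge the sample by the inputs $x_j'$, with labels inside $I_j$, and shrink the tolerance. By Lemma 3, the enlarged sample is still fitted with probability at least $c\pi_L$.

For (iii), let $\chi(x_1,\dots,x_k,x,x')=\min(D(x_1,\dots,x_k),|x-x'|)$. As in (2),
$$\mathbb E[\min(1,|f(x)-f(x')|)^p;F_L]\le CP^L\chi^p .$$
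The right side vanishes when $x=x'$. By (7), with (6) or (9), it is at most $C|x-x'|^{\theta/2}\mathbb P(F_L)$. ⊠

**The value of the threshold.** With large weights, a normalized logistic layer almost always outputs a point close to one of the $2^w-1$ vectors $o_I=1_I/\sqrt{|I|}$, where $\emptyset\ne I\subset\{1,\dots,w\}$. This suggests $k^*\ge2^w-1$. An upper bound is less obvious, because conditioning can keep some units unsaturated in every layer.

**Theorem 2 (Exact threshold for large weights)** *Let $\varphi$ be logistic, $w\ge14$ and $\beta=\sigma$. For all sufficiently large $\sigma$ the network is ordered, $k^*=2^w-1$, and $\rho_{k^*}>\rho$.*

*Proof.* In this proof constants do not depend on $\sigma$, and $o(1)$ refers to $\sigma\to\infty$.

*Cells.* Up to boundaries, $\mathbb R^w$ is divided into $2^w-1$ cones, which we call cells. Cell $I$ is the set where the following linear forms are positive:

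- for $|I|\ge2$, the forms $z_i$ ($i\in I$) and $-z_j$ ($j\notin I$);
- for $I=\{i\}$, the forms $-z_j$ and $z_i-z_j$ ($j\ne i$).

Let $\mu(z)$ be the smallest form of the cell containing $z$, with $\mu=0$ on boundaries.

We have $\varphi(t)\asymp e^{\min(t,0)}$. Also $\Phi'=(\mathrm{Id}-\Phi\Phi^\top)\operatorname{diag}(\Phi_i\varphi(-z_i))$, whose $i$th column has length $\Phi_i\varphi(-z_i)(1-\Phi_i^2)^{1/2}$. It follows that, in cell $I$,
$$|\Phi(z)-o_I|\le Ce^{-\mu(z)},\qquad\|\Phi'(z)\|\asymp e^{-\mu(z)},\qquad\|\Phi''(z)\|\le C\|\Phi'(z)\|. \tag{10}$$

Let $g=\sqrt2Z$. The boundaries lie in finitely many hyperplanes, so $\mathbb E[e^{C|Z|};\mu(g)\le t]\le C't$, and
$$\mathbb P(\mu(g)\le t)\sim c_0t\quad(t\to0),\qquad c_0\ge w(1-2^{1-w})/\sqrt\pi. \tag{11}$$
The lower bound on $c_0$ counts the boundaries where $z_i=0$ and another coordinate is positive.

*The rate $\rho$.* Let $N$ be the component of $Z'$ along a top right singular vector of $\Phi'(\sigma g)$. It is standard normal and independent of $Z$, and
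$$\sigma\|\Phi'(\sigma g)\|\,|N|\le A\le\sigma\|\Phi'(\sigma g)\|\,|Z'| .$$
Put $\ell=\log\sigma$ and $\nu=c_0\ell/\sigma$. By (10) and (11), locally uniformly in $u>0$,
$$\mathbb EA^{u/\ell}\sim\mathbb E\min(A,\sigma)^{u/\ell}\sim\nu e^u/u. \tag{12}$$
Thus the network is ordered for large $\sigma$. By convexity, $\theta\ell\to1$ and $\rho\sim e\nu\to0$.

*Lower bound.* Take small disjoint balls around the points $o_I$. Suppose $(W,b)/\sigma$ lies in a small fixed neighborhood of $(\mathrm{Id},-\mathbf 1/(2\sqrt w))$. By (10), for large $\sigma$ the layer maps each ball into itself. This event has a positive probability independent of $\sigma$. So $\rho_{2^w-1}\ge c>\rho$, and $2^w-1$ is recurrent.

*Upper bound.* Let $k=2^w$ and $x\in\mathbb S_+^k$, and put $g_i=(Wx_i+b)/\sigma$. Almost surely two of the $g_i$ share a cell. Let $\omega$ be the largest value of $\min(\mu(g_i),\mu(g_j))$ over such pairs. Then
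$$D(X_1)\le Ce^{-\sigma\omega},\qquad\mathbb P(\omega\le t)\le Ct,\qquad \mathbb ED(X_1)\le C/\sigma. \tag{13}$$
We need a sharper constant when two points are close. It is proved in the appendix.

**Lemma 4** *There is $d_*>0$, independent of $\sigma$, such that $\mathbb P(\omega\le t)\le1.07\,c_0t$ whenever $0<D(x)\le d_*$ and $t\le d_*$.*

Let $\Omega(\xi)=\xi-\xi^2/2$ for $0\le\xi\le1$, and $\Omega(\xi)=1/2$ for $\xi\ge1$. This function is nondecreasing, concave and $1$-Lipschitz. Put $U=\Omega(D^\theta)+BD$. We show that, for a suitable constant $B$ and large $\sigma$,
$$PU\le\rho U-c\rho D^{2\theta}\qquad\text{on }\mathbb S_+^k. \tag{14}$$
Iterating (14) gives $\sum\rho^{-n}P^nD^{2\theta}\le U/c$. Since $V\le CD^{2\theta}$ and $X_1\in\mathbb S_+^k$, it follows that $k$ is not recurrent.

Write $d=D(x)$ and $\xi=d^\theta$. We may assume $d>0$. Let $\varepsilon_0<1$ be a small constant.

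*Case $d\le\varepsilon_0/\sigma$.* Let $d'$ be the distance of the closest pair after one layer. By (10) and Gronwall's inequality, $\|\Phi'(z+u)-\Phi'(z)\|\le\|\Phi'(z)\|(e^{C|u|}-1)$. Formula (15) of the appendix therefore gives
$$d'\le d\,\big(A+\sigma\|\Phi'(\sigma g)\|Y\big),\qquad Y=\sigma d\,|Z'|e^{C(|Z|+|Z'|)} .$$
In particular $\mathbb Ed'\le Cd\le C\xi^2/\sigma=o(\rho)\xi^2$.

Since $\theta\le1/4$, we also have $d'^\theta\le\xi A^\theta(1+\sqrt{Y/|N|})$, where
$$\mathbb E\big[A^\theta\sqrt{Y/|N|}\big]\le C\nu\sqrt{\sigma d}\le C\varepsilon_0^{1/4}\rho\,\xi .$$
Finally, $\xi\le\sigma^{-\theta}$ implies $\Omega(\xi A^\theta)\le\xi A^\theta-\frac12\xi^2\min(A,\sigma)^{2\theta}$. Combining these bounds with (12),
$$PU\le\rho\xi-\big(e/4-C\varepsilon_0^{1/4}-o(1)\big)\rho\xi^2 .$$
As $e/4>1/2$, this gives (14) for small $\varepsilon_0$.

*Case $\varepsilon_0/\sigma<d\le d_*$.* Here $\xi\ge1/e-o(1)$, so $\rho U\ge(1-\frac1{2e}-o(1))\nu>0.81\nu$. By (13) and Lemma 4,
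$$PU\le(1.07+o(1))\,\frac{c_0}{\theta\sigma}\int_0^\infty\Omega(e^{-u})\,du+o(\nu)=(0.8025+o(1))\,\nu .$$

*Case $d>d_*$.* By (13), $PU\le C\nu+CB/\sigma$, while $\rho U\ge\rho Bd_*$. Choose $B$ large, and then $\sigma$ large. ⊠

*Example 1.* Take logistic units, width $16$ and large weights, and let the depth tend to infinity. A sample with $65{,}535$ distinct labels, and any number of examples of each, produces a classifier onto those labels. Add one example with a new label. The prediction at any fresh input now falls in any given interval with probability bounded away from zero.

## 3 DISCUSSION

**What depth counts as simple.** The naive algorithm needs $1/\mathbb P(F_L)$ attempts on average. By Theorem 1 and its proof, the exponential rate of this number depends on the sample only through $\min(k,k^*+1)$. Depth therefore penalizes the number of output values, and the penalty saturates. Beyond the threshold, a further label costs only a constant factor.

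**Two ways through a deep network.** The proofs suggest a competition between two ways of carrying the labels. The network can keep them at well-separated positions, which becomes more expensive with every label. Or, as in Lemma 3, it can place them on one tiny segment and keep that segment from shrinking, at a rate that does not depend on their number. Above the threshold, (2), (6) and the Markov property give, for the first $k$ inputs,
$$\mathbb E_L\,D(X_l)^p\le C\pi_l\pi_{L-l}/\pi_L\le C\big(1+\min(l,L-l)\big)^{-3/2}.$$
Thus in the middle layers some differently labeled inputs are almost indistinguishable. The competition, with its exponent $3/2$, resembles the wetting transition of polymer models (Giacomin, 2007). Here the control parameter is the number of labels.

**Collapse and bottlenecks.** Part (i) is a form of neural collapse (Papyan et al., 2020) for the outputs, which holds at test points and needs no optimizer. For minimizers under weight decay, Súkeník et al. (2024) show that with enough classes and layers, low-rank solutions beat the usual collapsed geometry. Jacot (2023) relates large depth to low-dimensional bottlenecks. Those results concern weight norms, whereas our threshold comes from the probability of the solutions.

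**Scope.** The depth tends to infinity with the width and the sample fixed, and our constants depend on both. Normalization makes the stretch factors of successive layers independent. We have not proved the threshold without it, so Theorem 1 does not cover the architecture of Berchenko's Theorem 3. We also leave open whether the probability of copying a label is monotone in cosine similarity, and the value of $k^*$ for moderate weights.

## A APPENDIX

We use one known result on random walks.

**Theorem 3 (Afanasyev et al., 2012, Proposition 2.3 and equation (2.4))** *Let $S_n$ be a random walk started at $0$, whose steps have a density, mean zero and finite variance. For $x,y\ge0$,*
$$\mathbb P\big(\min_{j\le n}S_j\ge-x,\ x+S_n\in[y,y+1]\big)\le C(1+x)(1+y)(n+1)^{-3/2}.$$
*Moreover, $n^{3/2}\,\mathbb P(\max_{j\le n}S_j\le0,\ S_n\ge-1)$ has a positive limit.*

Let $S_n=\sum_{j\le n}\log A_j$, with independent copies $A_j$ of $A$. The steps have an everywhere positive density, because $A$ is $|Z'|$ times an independent positive factor. Under the change of measure $\rho^{-n}e^{\theta S_n}$ they have mean zero and finite variance.

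Apply Theorem 3 to $\pm S_n$ under that measure, and sum over unit intervals. For $x,y\ge0$ and fixed $0<\theta'<\theta<q$ we obtain, under the original measure:

- (a) $\mathbb P(\min_{j\le n}S_j\ge-x,\ S_n\ge y-x)\le C\pi_n(1+x)e^{\theta x-\theta'y}$;
- (b) $\mathbb P(\max_{j\le n}S_j\le x,\ S_n\ge x-1)\le C\pi_ne^{-\theta'x}$;
- (c) $\mathbb E[e^{qS_n};\max_{j\le n}S_j\le0]\le C\pi_n$;
- (d) the event $E_n=\{\max_{j\le n}S_j\le0,\ S_n\ge-1\}$ has probability at least $c\pi_n$.

Throughout, $\alpha=\min(1,\theta/2)$.

**Proof of Lemma 1.** Call a map of $\mathbb R^{w-1}$ *$n$-step* if it is a locally uniform limit of compositions of $n$ maps $\mathcal B\circ\Phi\circ\mathcal A$, with $\mathcal A,\mathcal B$ affine. Step counts add under composition, and limits preserve them.

Choose $\mathcal A$ so that $\Phi\circ\mathcal A$ is an immersion at $0$. Its first derivatives span the tangent space of the sphere. The derivative $\partial_1^2(\Phi\circ\mathcal A)$ has normal component $-|\partial_1(\Phi\circ\mathcal A)|^2\ne0$. So we can choose $\mathcal B$ such that $\Psi=\mathcal B\circ\Phi\circ\mathcal A$ satisfies $\Psi(0)=0$, $\Psi'(0)=\mathrm{Id}$ and $\partial_1^2\Psi(0)=2e_2$.

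As $t\downarrow0$ we have $\Psi(tu)/t\to u$, so affine maps are $1$-step. With $\Lambda=\operatorname{diag}(t,t^2,t^{3/2},\dots,t^{3/2})$ we have $\Lambda^{-1}\Psi(\Lambda u)\to u+u_1^2e_2$. This shear and its linear conjugates are therefore $1$-step. By polarization, $u\mapsto u\pm u_1u_2e_3$ is $2$-step.

We now use commutators, as in Derksen's theorem (see van den Essen, 2000). Add $Q(u_1)$ to $u_2$, add $u_1u_2$ to $u_3$, subtract $Q(u_1)$ from $u_2$, and subtract $u_1u_2$ from $u_3$. The net effect is to add $u_1Q(u_1)$ to $u_3$. By induction, we can add to one coordinate any polynomial of degree less than $s$ in another, in a number of steps bounded in terms of $s$.

Such maps carry any tuple of at most $s$ distinct points to any other of the same length. Indeed, in generic linear coordinates the sources have distinct first coordinates and the targets have distinct second coordinates. Use Lagrange interpolation in $u_1$ to correct coordinates $2,\dots,w-1$, and then in $u_2$ to correct the first.

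Finally, $\Phi$ maps the hyperplane $\{\sum z_i=0\}$ onto $\mathbb S_+$, because for $h\in\mathbb S_+$ the function $t\mapsto\sum\varphi^{-1}(th_i)$ runs from $-\infty$ to $\infty$. Discard repeated entries of $x$, and project the rest linearly and injectively to $\mathbb R^{w-1}$. Identify $\mathbb R^{w-1}$ with the hyperplane, move the points to distinct points near preimages of the $z_i$, and apply $\Phi$. For every $n\ge n_0(s)$, this shows that some network of depth $n$ maps $x$ into $U$. The set of such weights is open, so it has positive probability. ⊠

**Proof of Lemma 2.** Let $h,h'\in\mathbb S$ be at distance $d$. Since $h+h'\perp h-h'$, their preactivations are $a_dZ\pm\frac12\sigma dZ'$, where $a_d^2=\beta^2+\sigma^2(1-d^2/4)$. Their next distance is
$$d'=\sigma d\,\Big|\int_{-1/2}^{1/2}\Phi'(a_dZ+t\sigma dZ')Z'\,dt\Big| . \tag{15}$$
As $\Phi''$ is bounded, $d'\le\Gamma(d)+d^2B$, where $\Gamma(d)=\min(Ad,2)$ and $B=C|Z'|(|Z|+|Z'|)$.

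Put $q=\theta+\alpha/2$ and $\theta'=\theta-\alpha/4$. For $y\in[0,2]$ and independent copies $\Gamma_j$ of $\Gamma$, let $f_m(y)=\mathbb E(\Gamma_m\circ\dots\circ\Gamma_1(y))^q$. By time reversal, the composition is distributed as $\min(ye^{S_m},2\min_{0\le j<m}e^{S_j})$. By (a), it exceeds $r\le2$ with probability at most $C\pi_m(1+\log\frac2r)r^{-\theta}y^{\theta'}$. Integrating gives $f_m(y)\le C\pi_my^{\theta'}$.

Each $\Gamma_j$ is nondecreasing, concave and zero at zero. So $f_m$ is nondecreasing and $f_m(y)/y^q$ is nonincreasing. If $d'>\Gamma(d)$, it follows that
$$f_m(d')-f_m(\Gamma(d))\le Cf_m(d')\Big(1-\frac{\Gamma(d)}{d'}\Big)^{\alpha}\le C\pi_m\,d^{\theta'+\alpha}(A+2B)^{\theta'-\alpha}B^\alpha .$$
Otherwise the left side is nonpositive. Since $\theta'+\alpha=q+\alpha/4$, for $d\le\delta$ we get
$$\mathbb Ef_m(d')\le f_{m+1}(d)+C\delta^{\alpha/4}\pi_md^q .$$

Let $v_n=\mathbb E[d_n^q;T\ge n]$. Telescoping $\mathbb E[f_{n-j}(d_j);T\ge j]$ over $j$ gives
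$$v_n\le C\pi_nd_0^{\theta'}+C\delta^{\alpha/4}\sum_{j<n}\pi_{n-1-j}v_j .$$
For small $\delta$, induction yields $v_n\le2C\pi_nd_0^{\theta'}$. The lemma follows, since $p\ge q$, $\theta'\ge\theta/2$, $d_n\le2$ and $\mathbb P(T=n)\le\delta^{-q}v_n$. ⊠

**Proof of Lemma 3.** We place the points on a short segment and control their deviation from it.

Fix $h_0\in\mathbb S_+$ and a unit vector $u_0\perp h_0$, and let $h_l$ be the orbit of $h_0$. Put
$$J_l=\Phi'(W_lh_{l-1}+b_l)W_l,\qquad A_l=|J_lu_{l-1}|,\qquad u_l=J_lu_{l-1}/A_l .$$
Let $a>0$ be small. For another orbit $x_l$ in $\mathbb S_+$, write the component of $x_l$ orthogonal to $h_l$ as
$$ae^{S_l}(t_lu_l+\epsilon_l),\qquad\epsilon_l\perp u_l,h_l .$$
While $|t_l|\le2$ and $|\epsilon_l|\le1$, we have $|x_l-h_l|\le4ae^{S_l}$. The component of $x_l-h_l$ along $h_l$ is $-\frac12|x_l-h_l|^2$.

Let $A_l'$ be the factor by which $J_l$ stretches $\epsilon_{l-1}$. If $\epsilon_{l-1}=0$, use any direction orthogonal to $u_{l-1},h_{l-1}$. Let $B_l=C(1+\|W_l\|^2)$. By rotation invariance, the triples $(A_l,A'_l,B_l)$ are i.i.d. Both $A_l$ and $A_l'$ have the law of $A$, and they are not almost surely equal. Taylor's formula gives
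$$\max(|t_l-t_{l-1}|,|\epsilon_l|)\le\big(A'_l|\epsilon_{l-1}|+ae^{S_{l-1}}B_l\big)/A_l .$$

Define
$$r_l=\prod_{i\le l}\frac{A'_i}{A_i}+\sum_{j=1}^le^{S_{j-1}}\frac{B_j}{A_j}\prod_{j<i\le l}\frac{A'_i}{A_i}.$$
Suppose $|t_0|\le3/2$, $|\epsilon_0|\le a$ and $a\sum_{l\le n}r_l\le1/(8k)$. Then induction gives $|\epsilon_l|\le ar_l$ and $|t_l-t_0|\le1/(8k)$ for $l\le n$.

The strict form of Hölder's inequality gives $\mathbb E[A_1^{\theta-\alpha}A_1'^{\alpha}]<\rho$. Choose $\theta'\in(\theta-\alpha,\theta)$ so that $\rho'=\mathbb E[A_1^{\theta'-\alpha}A_1'^\alpha]<\rho$. By (b), the probability of $E_n$ given the first $l$ layers is at most $C\pi_{n-l}e^{\theta'S_l}1\{\max_{j\le l}S_j\le0\}$. Using subadditivity of $r\mapsto r^\alpha$, independence, and (c) with $q=\theta'+\alpha$, we get
$$\mathbb E[r_l^\alpha;E_n]\le C\pi_{n-l}\Big(\rho'^{\,l}+\sum_{j=1}^l\pi_{j-1}\rho'^{\,l-j}\Big)\le C\pi_{n-l}\pi_l .$$
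By Markov's inequality,
$$\mathbb P\Big(E_n,\ a\sum_{l\le n}r_l>\frac1{8k}\Big)\le Ca^\alpha\pi_n .$$
By (d), we can fix $a<\eta/8$ so small that this is at most $\mathbb P(E_n)/(2s)$ for all $n$.

Number the distinct labels $1,\dots,k$. Let $U\subset\mathbb S_+^s$ be the set where each entry with the $j$th label has $|t_0-j/k|<1/(8k)$ and $|\epsilon_0|<a$. For small $a$, this open set contains a merged tuple. From any tuple in $U$, with probability at least $\mathbb P(E_n)/2\ge c\pi_n$,
$$\operatorname{diam}X_l\le8a<\eta\quad(l\le n),\qquad\Delta(X_n)\ge\frac{a}{2ek}.$$
Use $n_0$ layers to reach $U$ by Lemma 1, take $n=L-2n_0$, and finish with (1). ⊠

**Proof of Lemma 4.** Suppose the lemma fails. Then there is a convergent sequence of tuples $x$, with $D(x)\to0$ and $t\to0$, along which $\mathbb P(\omega\le t)>1.07c_0t$. Let $J$ be a maximal set of at least two indices whose entries have the same limit.

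Call $i$ *marginal* if $\mu(g_i)\le t$. By (11) this has probability $(c_0+o(1))t$. The event $\omega\le t$ says that no two non-marginal points share a cell, so it requires some marginal point.

Given that $i$ is marginal, $g_i$ converges in law to a boundary point at which exactly one of the forms $z_a$, $z_a-z_b$ ($a<b$) vanishes. Call that form $\zeta$. Near such a point $\mu=|\zeta|$, and the sign of $\zeta$ determines the cell. Moreover,
$$g_j=r_{ij}g_i+\sqrt{2(1-r_{ij}^2)}\,N_j,\qquad r_{ij}=1-|x_i-x_j|^2/4\ge\tfrac12, \tag{16}$$
where the standard normal vectors $N_j$ are jointly independent of $g_i$. Hence, given that $i$ is marginal, the following hold with probability tending to one.

- If $i\notin J$, the points of $J$ are non-marginal and share a cell. Such $i$ therefore contribute $o(t)$ to $\mathbb P(\omega\le t)$.
- If $i\in J$, the points outside $J$ are non-marginal. Every $j\in J$ has $\mu(g_j)=|\zeta(g_j)|$, and the sign of $\zeta(g_j)$ determines its cell.

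*Suppose $J$ contains three indices, say $1,2,3$.* In the second situation, $\omega\le t$ forces the index with the median value of $\zeta$ to be marginal. Otherwise it and one of the other two would be non-marginal on the same side. Thus
$$\mathbb P(\omega\le t)\le\sum_\zeta\sum_{j\le3}\mathbb P\big(\mu(g_j)=|\zeta(g_j)|\le t,\ \zeta(g_j)\text{ is the median}\big)+o(t).$$

Apply (16) with $j$ as the base index. Since $1-r=o(\sqrt{1-r^2})$ as $r\to1$, the signs of $\zeta(g_m-g_j)$ and $\zeta(N_m)$ agree with probability tending to one. This holds both unconditionally and given that $j$ is marginal. So each term equals
$$\mathbb P\big(\mu(g)=|\zeta(g)|\le t\big)\,\mathbb P\big(\zeta(g_j)\text{ is the median}\big)+o(t).$$
The median probabilities sum to one over $j$. The total is therefore $(c_0+o(1))t$, a contradiction.

*Suppose $J=\{1,2\}$.* Up to probability $o(t)$, the event $\omega\le t$ implies that $1$ is marginal or that $2$ is the only marginal index. In the latter case the other $2^w-1$ points occupy all the cells. Every coordinate is then positive at $k/2-1$ or more of the points $g_i$, and negative at $k/2-1$ or more. Its sign thus separates at least $k^2/4-1\ge\frac12\binom k2$ pairs.

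A coordinate separates a given pair with probability $\arccos(r_{ij})/\pi\le1/3$. By Markov's inequality, it separates at least half of the pairs with probability at most $2/3$. Different coordinates are independent.

If $2$ is marginal, then $|\zeta(g_2)|\le t$ for one of $w(w+1)/2$ forms. Each of these events has probability at most $t/\sqrt\pi$ and involves at most two coordinates. Consequently
$$\mathbb P(\omega\le t)\le(c_0+o(1))t+\frac{w(w+1)}2\Big(\frac23\Big)^{w-2}\frac t{\sqrt\pi}.$$
For $w\ge14$, (11) shows that the last term is at most $0.06\,c_0t$. This is again a contradiction. ⊠
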